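\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{{\rm Reg}}
\newcommand{\Dec}{{\rm Dec}}
\newcommand{\bit}{{\rm bit}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\adv}{{\rm adv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}

\title{Polynomial-time prediction over coarsened streams:\\
Cover's regret is optimal under an LWE assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential prediction, under logarithmic loss, of a stream of $T$ items of $N$ types when each item is seen only through the cell of a partition that contains it. Every algorithm for online portfolio selection gives such a predictor. Let $N^{\rho}\le T\le N^{O(1)}$ with $\rho>1$ fixed. The minimax regret is then $(\frac12+o(1))N\log(T/N)$. It is attained by a rule that can be written as an expectation over the skewed stable variables of the Clifford--Cosma entropy sketch. Cover's universal portfolio has twice this regret, but it can be run in polynomial time. We show that the factor two is unavoidable, assuming that learning with errors (LWE) in dimension $\ell$, with polynomial modulus, is hard for circuits of size $2^{\ell^{1/2+\delta}}$ for some $0<\delta\le\frac12$. Under this assumption, every polynomial-time predictor or portfolio algorithm has worst-case regret at least $(1-o(1))N\log(T/N)$. The same bound holds against distributions supported on only $N\exp(-(\log N)^{\delta})$ types, against which an unrestricted predictor has regret $o(N)$. Consequently, neither the minimax mixture nor any symmetric Dirichlet mixture with fixed parameter below 1 has a fully polynomial randomized approximation scheme.
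\end{abstract}

\section{INTRODUCTION}

The empirical Shannon entropy of a data stream is the code length per item of the best memoryless model, chosen in hindsight. \citet{CC13} recover it from a linear sketch, using a moment identity for the maximally skewed stable distribution. The same identity describes the sequential code that comes closest to this length. It continues to do so when the items are not seen exactly, for instance when a monitor records only a hash bucket or an address prefix. The likelihood is then a product of linear forms, and the problem becomes one of online portfolio selection \citep{Cov91}.

For $N$ types and $T$ rounds, two regret bounds have been known since the 1990s. The minimax regret is about $\frac12N\log(T/N)$ \citep{CO96,OC98}. Cover's original algorithm has regret about $N\log(T/N)$, and \citet{KV02} implemented it in polynomial time. When items are seen exactly, the smaller bound is attained by adding $\frac12$ to each count \citep{KT81}. In the general case the losses are still convex, and the best model in hindsight solves a convex program. It is therefore natural to expect an efficient algorithm with the smaller regret.

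This paper shows that, under a lattice hardness assumption and for $T$ polynomial in $N$, no such algorithm exists. Cover's bound is asymptotically the best that polynomial time allows. This remains true when the comparator is supported on a vanishing fraction of the types, and there the ratio between efficient and unrestricted regret is unbounded.

\subsection{Notation and terminology}

Item types form the set $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. A \emph{coarsened stream} is a sequence $(\mathcal P_t,A_t)$, $t=1,\dots,T$, where $\mathcal P_t$ is a partition of $[N]$ and $A_t$ is one of its cells. A \emph{predictor} knows $N$ and $T$. In round $t$ it sees the past and $\mathcal P_t$, and it outputs non-negative numbers $\hat p_t(A)$, $A\in\mathcal P_t$, with sum at most 1. Then $A_t$ is revealed. The \emph{regret} against a distribution $p$ on $[N]$ is
$$
\Reg(p)=\sum_{t=1}^T\log\frac{p(A_t)}{\hat p_t(A_t)} .
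$$
If all cells are singletons, then $\max_p\Reg(p)$ is the code length minus $T$ times the empirical entropy. A predictor is \emph{efficient} if it has rational outputs and runs in time polynomial in $N$ and $T$. It may be randomized.

A \emph{portfolio algorithm} chooses a probability vector $b_t$ and then sees price relatives $x_t\in[0,\infty)^N$. Its regret against $p$ is $\sum_t\log(\ip{p}{x_t}/\ip{b_t}{x_t})$. Taking $x_t$ to be the indicator vector of $A_t$ turns it into a predictor with the same regret. So lower bounds for predictors apply to portfolio algorithms.

We write $L=\log(T/N)$. All limits are as $N\to\infty$, with $N^\rho\le T\le N^{O(1)}$ for a constant $\rho>1$. Thus $L$ has order $\log N$.

\subsection{Stable sketches and minimax prediction}\label{sec:stable}

Let $Y_1,\dots,Y_N$ be independent with characteristic function $\exp(-\frac\pi2|\theta|+i\theta\log|\theta|)$, and let $W_j=\exp(Y_j)$. \citet[Lemma 2.1]{CC13} prove that $\E W_j^a=a^a$ for $a>0$. Define
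\begin{equation}\label{eq:Phi}
\Phi(x_1,\dots,x_T)=\E\prod_{t=1}^T\ip{W}{x_t}
=\sum_{j_1,\dots,j_T}\ \prod_{t=1}^Tx_{t,j_t}\prod_{j=1}^Na_j^{a_j},
\end{equation}
where $a_j$ counts the occurrences of $j$ in $(j_1,\dots,j_T)$ and $0^0=1$. Since $\prod_ja_j^{a_j}\ge T^T\prod_jp_j^{a_j}$, we have $\Phi\ge T^T\prod_t\ip{p}{x_t}$ for every $p$. Let $e_j$ be the $j$th unit vector and $\one$ the vector of ones, and put
\begin{equation}\label{eq:rule}
b_{t,j}=\frac{\Phi(x_1,\dots,x_{t-1},e_j,\one,\dots,\one)}{\Phi(x_1,\dots,x_{t-1},\one,\one,\dots,\one)} .
\end{equation}
The product $\prod_t\ip{b_t}{x_t}$ telescopes, so the regret is at most
\begin{equation}\label{eq:minimax}
\log\frac{\Phi(\one,\dots,\one)}{T^T}=\Big(\frac12+o(1)\Big)NL .
\end{equation}

This is the strategy of \citet{OC98} in different notation, and they prove that it is minimax. The left side of \eqref{eq:minimax} is the logarithm of the sum of \citet{Sht87}; for its asymptotics see \citet{OS04}. Mixture representations of this code are studied by \citet{BRW14}.

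The entropy sketch evaluates an expectation over the same variables by simulation. Formula \eqref{eq:Phi} raises the question of whether some sampling method can implement \eqref{eq:rule}, or another rule that is as good. That question is our starting point. The lower bound itself does not use the stable distribution.

\subsection{Learning with errors}

Let $q=q(\ell)$ be an integer with $4\le q\le\ell^{O(1)}$, and let $\chi=\chi(\ell)$ be a distribution on the integers of absolute value less than $q/8$. Draw a key $s$ uniformly from $\Z_q^\ell$. An \emph{LWE sample} is a pair $(\xi,\ip{\xi}{s}+e \bmod q)$, where $\xi\in\Z_q^\ell$ is uniform and $e\sim\chi$, independently of each other and of other samples \citep{Reg09}. The \emph{advantage} of a circuit is the absolute difference between its acceptance probabilities on a list of LWE samples and on a list of independent uniform elements of $\Z_q^{\ell+1}$.

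\begin{assumption}\label{as:lwe}
There are $\delta\in(0,\frac12]$ and $q,\chi$ as above such that $\adv(\ell)\to0$ as $\ell\to\infty$. Here $\adv(\ell)$ is the largest advantage of a Boolean circuit of size at most $2^{\ell^{1/2+\delta}}$.
\end{assumption}

A usual choice is a prime $q$ near $\ell^2$ and a rounded Gaussian of standard deviation $\ell$. Truncating this Gaussian at $q/8$ changes it by $e^{-\Omega(\ell^2)}$ in total variation. For such parameters \citet{Reg09} gives a quantum reduction from worst-case lattice problems, and the known attacks take time $2^{\Omega(\ell)}$.

\subsection{Related work on efficient universal prediction}

Cover's portfolio is the rule \eqref{eq:rule} with $W$ uniform on the simplex. Its regret is at most $\log\binom{T+N-1}{N-1}$, and the Dirichlet$(\frac12,\dots,\frac12)$ prior halves the leading term \citep{CO96}. The algorithm of \citet{KV02} earns at least half the wealth of Cover's portfolio with probability $1-\eta$, in time polynomial in $N$, $T$ and $\log(1/\eta)$. It relies on log-concavity, which fails for Dirichlet parameters below 1. Faster algorithms have regret $N$ times a polylogarithm of $T$ \citep{ZAK22,MR22}, or $O(N\log T)$ with a larger constant \citep{JOG22}. We know of no earlier computational lower bound for portfolio regret.

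\citet{HK16} prove running-time lower bounds for online learning in an oracle model. Average-case lower bounds for sparse linear regression are based on lattice problems by \citet{GVV24}, and on a sparse principal components conjecture by \citet{BDT24} and \citet{KKMR24}.

Our proof borrows several ideas. Decryption functions were used as hard targets for learning by \citet{KV94}, and lattice decryption by \citet{KS09}. Interpolating a function on the typical values of a sum is the basis of the low-rank-plus-sparse decompositions of \citet{AW17}. Related polynomial liftings give hardness of learning halfspaces \citep{Dan16,DKMR22,Tie23}. We need such a decomposition with all parts non-negative. The main new step is to use it at a sequence of scales, so that the predictor pays for the same type repeatedly.

\subsection{Our contributions}

Call a distribution \emph{sparse} if it has at most $k=\lfloor N\exp(-(\log N)^\delta)\rfloor$ non-zero entries.

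\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:lwe} holds. Fix $\epsilon\in(0,1)$, $\rho>1$ and an efficient predictor, and let $N^\rho\le T\le N^{O(1)}$. The following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(a)] There are a sparse $p$ and a fixed coarsened stream for which
$$
\E\,\Reg(p)\ge(1-\epsilon)N\log(T/N),
$$
where the expectation is over the coins of the predictor.
\item[(b)] If $\rho\ge\rho_0(\epsilon)$, a constant depending only on $\epsilon$, then there are a sparse $p$ and a fixed sequence of partitions for which the same bound holds when the items are drawn independently from $p$ and $A_t$ is the cell containing the $t$th item.
\end{enumerate}
\end{theorem}

Under the same assumption, and in the same range of $T$, we deduce the following in Section~\ref{sec:regret}.
\begin{itemize}
\item The best worst-case expected regret in polynomial time is $(1+o(1))NL$, twice the minimax value. This holds both for predictors and for portfolio algorithms.
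\item Against sparse distributions it is still $(1+o(1))NL$, whereas the minimax value is $o(N)$.
\item The expectation \eqref{eq:Phi} has no fully polynomial randomized approximation scheme. Neither has its Dirichlet analogue for any fixed parameter below 1, which is exactly the range where the prior is not log-concave.
\end{itemize}

\section{THE HARD STREAM}

\subsection{The method of encrypted weights}

We begin with an informal outline. A count with mean of order $\sigma^2$ determines that mean to within about $\sigma$. If the mean is unpredictable, learning it costs about $\log\sigma$. Initially there are about $T/N$ items per type, so $\log\sigma\approx L/2$. This accounts for the minimax regret.

Suppose now that the cell being counted consists of one type $i$ and some shared types, and that almost all of its weight comes from the shared types. The observations leave the weight of $i$ undetermined in $[0,\sigma]$. So $i$ can be tested again with $\sqrt\sigma$ in place of $\sigma$, and then again. The costs add up to
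$$
L/2+L/4+L/8+\cdots=L .
$$

The obstacle is that there are far fewer shared types than cells. The cell weights then lie near a known subspace of low dimension, and linear algebra predicts them. We overcome this by giving large weights to a small hidden set of the types $i$. With these exceptions allowed, the cell weights can be chosen at random, with the cells themselves serving as their encryptions.

We use the private-key form of Regev's scheme. To encrypt a bit $y$, add $y\lfloor q/2\rfloor$ to the last entry of a fresh LWE sample. For a ciphertext $c=(\xi,\nu)$, let $\Dec_s(c)=1$ if $\nu-\ip{\xi}{s}\bmod q$ lies in $[q/4,3q/4]$, and $\Dec_s(c)=0$ otherwise. Decryption is always correct, because $|e|<q/8$ and $q\ge4$.

The next lemma turns a ciphertext into a set, and a key into non-negative weights, so that weighing the set usually decrypts. When it fails, the set is too light, so the error can be repaired by adding weight.

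\begin{lemma}\label{lem:linear}
Let $B=\lceil\log_2q\rceil$, and let $w\ge1$ be an integer with $B(4w+2)\le\ell$. There are a finite set $\Omega$, an integer $\Lambda\ge1$, sets $C(c)\subseteq\Omega$ and non-negative integers $v_\omega(s)$ with the following properties.
\begin{enumerate}
\item[(i)] $|\Omega|$, $\Lambda$ and the time needed to compute $C(c)$ from $c$ are $\exp(O(w\log^2\ell))$.
\item[(ii)] For every key $s$, $\sum_{\omega\in\Omega}v_\omega(s)\le2\Lambda$.
\item[(iii)] For all $c$ and $s$,
$$
\sum_{\omega\in C(c)}v_\omega(s)=\Lambda+\Dec_s(c)-\beta(c,s),
\qquad 0\le\beta(c,s)\le\Lambda+1 .
$$
\item[(iv)] If $s$ is uniform and $c$ is an encryption under $s$ of either bit, then $\P(\beta(c,s)\ne0)\le2B\exp(-2w^2/\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\subsection{Derivation of the family of streams}

\paragraph{Parameters.}
Fix an integer $R$ with $2^{-R}\le\epsilon/4$; it is the number of stages. For part (a) of Theorem~\ref{thm:main}, let $K=1$. For part (b), let $K=N$ and $\rho_0=1+\max\{2^{R+1},4R/\epsilon\}$. Set
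$$
\zeta=(\log N)^\delta,\qquad
\ell=\big\lceil(\log N)^{2/(1+\delta)}\big\rceil,\qquad
w=\big\lceil\sqrt{\ell\zeta}\,\big\rceil,\qquad
\tau=\lceil\log_2T\rceil .
$$
Since $\delta\le\frac12$, we have $\ell\ge(\log N)^{4/3}$ and $w=O((\log N)^{1-\delta/6})$. So Lemma~\ref{lem:linear} applies for large $N$, and the quantities in its part (i) are $N^{o(1)}$. Also $\ell^{1/2+\delta}/\log N\to\infty$. Hence Assumption~\ref{as:lwe} covers circuits whose size is any fixed polynomial in $N$.

\paragraph{Types.}
Let
$$
M=\lceil e^{2\zeta}\rceil R\tau|\Omega|=N^{o(1)},\qquad
G=\Big\lfloor\frac{N-1}{M+R\tau|\Omega|}\Big\rfloor .
$$
We form $G$ disjoint blocks of types. Block $g$ has $M$ \emph{target} types $i=(g,h)$, $h\in[M]$. It also has \emph{shared} types $(g,r,u,\omega)$, for $r\in[R]$, $0\le u<\tau$ and $\omega\in\Omega$. One type outside the blocks is the \emph{reserve}. In total there are $GM=(1-o(1))N$ targets and at most $Ne^{-2\zeta}$ shared types.

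\paragraph{Scales.}
Let $n$ be the largest power of 2 not exceeding $T/(RM)$. Define $\sigma_r=2^{J_r}\Lambda$, where the integers $J_1,\dots,J_R$ are successively chosen as large as possible subject to
\begin{equation}\label{eq:scales}
\sigma_1^2\le\frac{n}{4RN},\qquad \sigma_{r+1}^2\le\frac{\sigma_r}{K}.
\end{equation}
By maximality, $\log\sigma_1=L/2-o(\log N)$ and $4K\sigma_{r+1}\ge(4K\sigma_r)^{1/2}$. Therefore
\begin{equation}\label{eq:Jr}
J_r\log2\ge2^{-r}L-\log K-o(\log N).
\end{equation}
Since $L\ge(\rho-1)\log N$, in both parts every $J_r$ tends to infinity, and
\begin{equation}\label{eq:sumJ}
\sum_{r=1}^RJ_r\log2\ge(1-\epsilon/2-o(1))L .
\end{equation}
In particular, for large $N$ the $\sigma_r$ are decreasing positive integers, and $6\le J_r\le\tau$.

\paragraph{The stream.}
Table~\ref{alg:stream} gives the construction. Steps 1--4 are called the \emph{setup}. The stream uses the nominal weights
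\begin{equation}\label{eq:m}
m_r(y)=\sigma_r\big((2^{J_r}-1)\Lambda+y\big)\in[\sigma_r^2/2,\,2\sigma_r^2],
\qquad y=0,\dots,2^{J_r}-1 .
\end{equation}
The sets in step 6 lie in different blocks, so they are disjoint. By \eqref{eq:scales} and \eqref{eq:m}, their probabilities in step 7 sum to at most $\frac12$. We write $Q$ for the law of $(A_1,\dots,A_T)$ given the setup.

\begin{table}[ht]
\caption{Algorithm to generate the hard stream. All random choices are independent.}\label{alg:stream}
\begin{center}
\begin{tabular}{r p{0.84\textwidth}}
\hline
{\bf 1:} & For each $r\in[R]$, draw a uniform key $s_r$. \\
{\bf 2:} & For each $r$ and each target $i$, draw $y_{r,i}$ uniformly from $\{0,\dots,2^{J_r}-1\}$. For $0\le u<J_r$, let $c_{r,i,u}$ encrypt its $u$th binary digit under $s_r$. \\
{\bf 3:} & For $i=(g,h)$, set $U_{r,i}=\{i\}\cup\{(g,r,u,\omega):u<J_r,\ \omega\in C(c_{r,i,u})\}$. \\
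{\bf 4:} & Set $\beta_{r,i}=\sum_{u<J_r}2^u\beta(c_{r,i,u},s_r)$. Let $I_r$ be the set of targets $i$ with $\beta_{r',i}=0$ for all $r'<r$. \\
{\bf 5:} & For stage $r=1$ to $R$, and within it for phase $h=1$ to $M$: \\
{\bf 6:} & \quad Form the partition whose cells are the sets $U_{r,i}$, for $i=(g,h)\in I_r$ and $g\in[G]$, together with the complement of their union. \\
{\bf 7:} & \quad Use it for $n$ rounds. In each round output $U_{r,i}$ with probability $m_r(y_{r,i})/n$, and the complement with the remaining probability. \\
{\bf 8:} & In the last $T-RMn$ rounds, use the partition with a single cell. \\
\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{The comparator.}
Give the shared type $(g,r,u,\omega)$ weight $\sigma_r2^uv_\omega(s_r)$ when $u<J_r$, and give the target $i$ weight $\sum_r\sigma_r\beta_{r,i}$. The reserve receives what is needed to bring the total to $n$, and every other type has weight 0. Let $p$ be the vector of weights divided by $n$. It depends only on the setup. The following lemma shows that this one distribution nearly explains all the stages.

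\begin{lemma}\label{lem:weights}
For every setup, $p$ is a distribution that gives the reserve probability at least $\frac12$. For $i\in I_r$,
\begin{equation}\label{eq:cell}
n\,p(U_{r,i})=m_r(y_{r,i})+\Delta_{r,i},\qquad 0\le\Delta_{r,i}\le2R\sigma_r/K .
\end{equation}
Moreover, there is an event $\mathcal E$, determined by the setup and of probability $1-o(1)$, on which $p$ is sparse and $|I_r|\ge GM-Ne^{-\zeta}$ for every $r$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:linear}(iii), $0\le\beta_{r,i}\le2^{J_r}(\Lambda+1)\le2\sigma_r$. So stage $r$ contributes at most $2\sigma_r^2$ to each target. By part (ii), it contributes at most $2\sigma_r^2$ in total to the shared types of each block. The weight inside the blocks is thus at most $2R\sigma_1^2(GM+G)\le2RN\sigma_1^2\le n/2$.

By part (iii) and the correctness of decryption, the shared types in $U_{r,i}$ have total weight
$$
\sigma_r\sum_{u<J_r}2^u\big(\Lambda+\Dec_{s_r}(c_{r,i,u})-\beta(c_{r,i,u},s_r)\big)
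=m_r(y_{r,i})-\sigma_r\beta_{r,i}.
$$
If $i\in I_r$, then $i$ itself has weight $\sigma_r\beta_{r,i}+\Delta_{r,i}$, where $\Delta_{r,i}=\sum_{r'>r}\sigma_{r'}\beta_{r',i}$. This sum is 0 for $r=R$, and otherwise it is at most $2R\sigma_{r+1}^2\le2R\sigma_r/K$. This proves \eqref{eq:cell}.

By part (iv), a given target has positive weight with probability at most $2R\tau Be^{-2\zeta}$. Let $\mathcal E$ be the event that at most $Ne^{-\zeta}/2$ targets have positive weight. By Markov's inequality, it fails with probability at most $4R\tau Be^{-\zeta}=o(1)$. On $\mathcal E$ the bound on $|I_r|$ holds, and the support of $p$ has size at most $Ne^{-\zeta}/2+Ne^{-2\zeta}+1\le k$.
\end{proof}

Let $P$ be the law of $(A_1,\dots,A_T)$ given the setup when the partitions are those of Table~\ref{alg:stream}, but the items are drawn independently from $p$.

\begin{lemma}\label{lem:KL}
For every setup, $\KL(Q\,\|\,P)\le10R^3N/K^2$.
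\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\section{TAIL BOUNDS, REGRET, AND TIME COMPLEXITY}\label{sec:regret}

Throughout this section Assumption~\ref{as:lwe} is in force. Let $o$ be the sequence of cells output in stage $r$. Write $Q_{r,y}(o)$ for its probability in step 7, where $y=(y_{r,i})_{i\in I_r}$, and write $\hat P_r(o)$ for the product of the numbers $\hat p_t(A_t)$ over that stage. Define
$$
Z_r=\log\frac{Q_{r,y}(o)}{\hat P_r(o)} .
$$
The next lemma says that an efficient predictor pays for almost every binary digit of $y$.

\begin{lemma}\label{lem:tail}
Run an efficient predictor on the stream of Table~\ref{alg:stream}. For large $N$ and each $r$,
$$
\P\big(|I_r|\ge N/2\ \text{ and }\ Z_r<(J_r-6)|I_r|\log2\big)\le(3/8)^{N/2}+\adv(\ell).
$$
\end{lemma}
\begin{proof}
Condition on the coins of the predictor, and on the keys, plaintexts, ciphertexts and outputs of the stages before $r$. This determines $I_r$ and everything the predictor has seen so far. The key, plaintexts and ciphertexts of stage $r$ are independent of the conditioning. Assume that $|I_r|\ge N/2$, and abbreviate $I=I_r$, $J=J_r$.

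Consider the following test, which receives $JGM$ elements of $\Z_q^{\ell+1}$. It draws the numbers $y_{r,i}$ and uses its inputs in place of LWE samples to encrypt their digits. It builds the sets $U_{r,i}$, simulates stage $r$, and runs the predictor after the fixed history. It accepts if
$$
Q_{r,y}(o)<2^{(J-6)|I|}\hat P_r(o).
$$
None of these steps needs the key. Sampling is exact with fair bits, since $n$ is a power of 2, and the final comparison is between rationals of polynomial length. So the test is a randomized circuit of size polynomial in $N$, uniformly in the conditioning. Its coins can be fixed by averaging, so its advantage is at most $\adv(\ell)$.

On LWE samples the test reproduces stage $r$ exactly. It remains to show that on uniform inputs it accepts with probability at most $(3/8)^{|I|}$.

On uniform inputs the ciphertexts are independent of $y$, and we condition on them. The partitions are then fixed, $\hat P_r$ is a fixed function with $\sum_o\hat P_r(o)\le1$, and $y$ is still uniform. Let $y'$ be an independent copy of $y$. By the Cauchy--Schwarz inequality,
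\begin{equation}\label{eq:CS}
\E e^{-Z_r/2}=\sum_o\sqrt{\hat P_r(o)}\;\E_y\sqrt{Q_{r,y}(o)}
\le\Big(\E_{y,y'}\sum_o\sqrt{Q_{r,y}(o)Q_{r,y'}(o)}\Big)^{1/2}.
\end{equation}
The inner sum factorizes over rounds. For probability vectors $f$ and $f'$,
$$
\sum_j\sqrt{f_jf_j'}=1-\frac12\sum_j\Big(\sqrt{f_j}-\sqrt{f_j'}\Big)^2
\le\exp\Big(-\frac12\sum_j\Big(\sqrt{f_j}-\sqrt{f_j'}\Big)^2\Big).
$$
By \eqref{eq:m},
$$
\Big(\sqrt{m_r(y_i)}-\sqrt{m_r(y_i')}\Big)^2
=\frac{\sigma_r^2(y_i-y_i')^2}{\big(\sqrt{m_r(y_i)}+\sqrt{m_r(y_i')}\big)^2}
\ge\frac{(y_i-y_i')^2}{8}.
$$
Each $U_{r,i}$ with $i\in I$ is a cell in $n$ rounds, and there it has probability $m_r(y_i)/n$. So the inner sum in \eqref{eq:CS} is at most $\prod_{i\in I}\exp(-(y_i-y_i')^2/16)$. Since $\sum_{j\in\Z}e^{-j^2/16}\le1+4\sqrt\pi<9$, we obtain
$$
\E e^{-Z_r/2}\le(9\cdot2^{-J})^{|I|/2}.
$$
By Markov's inequality, the test accepts with probability at most $(9\cdot2^{-6})^{|I|/2}=(3/8)^{|I|}$.
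\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rounds of step 8 add a non-negative amount to the regret, so we ignore them. Let $Z=\sum_rZ_r$ and $z=(1-3\epsilon/4)NL$. With $Q$ and $P$ evaluated at the observed cells,
\begin{equation}\label{eq:split}
\Reg(p)=Z-\log(Q/P).
\end{equation}
Lemmas~\ref{lem:weights} and \ref{lem:tail}, together with \eqref{eq:sumJ}, show that for the stream of Table~\ref{alg:stream},
\begin{equation}\label{eq:whp}
\P(Z\ge z\mid\mathcal E)=1-o(1).
\end{equation}
We also use an elementary fact. If $\E e^{-X}\le1$ and $x\ge0$, then
\begin{equation}\label{eq:mean}
\E X\ge x\,\P(X\ge x)-1,
\end{equation}
because the negative part of $X$ is at most $e^{-X}$.

(a) Given the setup and the coins, the probabilities that the predictor assigns to the possible cell sequences sum to at most 1. Hence $\E(e^{-Z}\mid\mathcal E)\le1$. By \eqref{eq:split}--\eqref{eq:mean} and Lemma~\ref{lem:KL},
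$$
\E(\Reg(p)\mid\mathcal E)\ge(1-o(1))z-1-10R^3N\ge(1-\epsilon)NL
$$
for large $N$. The setup and the stream are independent of the coins. So some setup in $\mathcal E$ and some sequence of cells give at least this expectation over the coins alone. The corresponding $p$ is sparse.

(b) Now $K=N$. By Lemma~\ref{lem:KL} and Pinsker's inequality, $P$ and $Q$ are within $o(1)$ in total variation, uniformly in the setup. So \eqref{eq:whp} also holds when the cells are drawn from $P$. Under $P$, Markov's inequality shows that $\log(Q/P)\le N$ with probability at least $1-e^{-N}$. By \eqref{eq:split}, $\Reg(p)\ge z-N$ with probability $1-o(1)$ given $\mathcal E$.

Under $P$ we also have $\E(e^{-\Reg(p)}\mid\mathcal E)\le1$. Thus \eqref{eq:mean} gives $\E(\Reg(p)\mid\mathcal E)\ge(1-\epsilon)NL$ for large $N$. Some setup in $\mathcal E$ attains this bound, and it determines $p$ and all the partitions.
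\end{proof}

Zero prices play no essential part in the portfolio version. Let $x(A)$ be the indicator vector of $A$ with its zeros replaced by $1/(NT)$. Feed the vectors $x(A_t)$ to a portfolio algorithm, and set $\hat p_t(A)=\ip{b_t}{x(A)}/(1+1/T)$. This defines a predictor, and the regret of the portfolio algorithm is at least $\Reg(p)-1$.

We now compare the lower bound with what can be attained.

\begin{corollary}\label{cor:tight}
Suppose that Assumption~\ref{as:lwe} holds and $N^\rho\le T\le N^{O(1)}$, with $\rho>1$. For efficient predictors, and for polynomial-time portfolio algorithms, the optimal worst-case expected regret is $(1+o(1))NL$. This holds both against all distributions and against sparse ones. Without the time restriction, these two values are $(\frac12+o(1))NL$ and $o(N)$, respectively.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:main}(a). For the upper bound, run the algorithm of \citet{KV02} with failure probability $1/(T\log(NT))$, and replace each $b_t$ by
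\begin{equation}\label{eq:smooth}
(1-1/T)\,b_t+\one/(NT).
\end{equation}
This adds at most 2 to the regret, and it caps the regret at $T\log(NT)$. So the expected regret is at most $\log\binom{T+N-1}{N-1}+O(1)=NL+O(N)$.

The unrestricted value against all distributions is \eqref{eq:minimax}; it is already forced by singleton cells. Against sparse distributions, divide the initial wealth equally among Cover's portfolios on all sets of $k$ types. The regret is at most $k\log N+k\log(T+1)=o(N)$.
\end{proof}

Finally we return to the question of Section~\ref{sec:stable}. Let $\Phi_\theta(x_1,\dots,x_T)=\E\prod_t\ip{W}{x_t}$, where $W$ now has the Dirichlet$(\theta,\dots,\theta)$ distribution.

\begin{corollary}\label{cor:fpras}
Under Assumption~\ref{as:lwe}, there is no fully polynomial randomized approximation scheme for $\Phi$, or for $\Phi_\theta$ with any fixed $\theta\in(0,1)$. This holds even when all $x_t$ lie in $\{0,1\}^N$.
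\end{corollary}
\begin{proof}
See the appendix.
\end{proof}

\section{CONCLUSION}

The stable variables behind the entropy sketch give a compact formula for the minimax predictor, for exact and coarsened observations alike. Computationally the two cases differ. Under Assumption~\ref{as:lwe}, and for $N^\rho\le T\le N^{O(1)}$, coarsening doubles the regret that can be attained in polynomial time. The convenient choice of a uniform prior in Cover's portfolio is therefore asymptotically optimal among all efficient methods, Bayesian or not.

The result concerns growing alphabets, and it says nothing about fixed $N$ with $T\to\infty$. The exponent $\frac12$ in the assumption comes from the degree of the interpolating polynomial in Lemma~\ref{lem:linear}. We do not know whether polynomial hardness of LWE would suffice, or whether the bound extends to comparators supported on $N^{1-\Omega(1)}$ types.

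\subsubsection*{APPENDIX - SUPPLEMENTARY MATERIAL}

\paragraph{Proof of Lemma~\ref{lem:linear}}

Put $d=B(4w+2)$ and $\Gamma=(2\ell)^d$, and fix $c=(\xi,\nu)$. Let $\bit_u(x)$ be the $u$th binary digit of a non-negative integer $x$.

\emph{Decryption depends on a few concentrated sums.} For $0\le u<B$, define
$$
z_u(s)=\sum_{j=1}^\ell\bit_u(\xi_js_j\bmod q)-\mu_u,
$$
where $\mu_u$ is the integer part of the mean of the sum over uniform $s$. Then $|z_u|\le\ell$, and
$$
\ip{\xi}{s}\equiv\sum_{u<B}2^u(z_u+\mu_u)\pmod q .
$$
Substituting this into the decryption rule gives a function $f:\Z^B\to\{0,1\}$, computable from $c$, with $\Dec_s(c)=f(z(s))$.

Let $\mathcal B=\{-w,\dots,w\}^B$. For fixed $\xi$ and uniform $s$, each of the $B$ sums has $\ell$ independent terms in $\{0,1\}$. If $|z_u|\ge w+1$, then the corresponding sum is at least $w$ away from its mean. Hoeffding's inequality gives
\begin{equation}\label{eq:box}
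\P(z(s)\notin\mathcal B)\le2B\exp(-2w^2/\ell).
\end{equation}
This event does not involve $\nu$, and $\xi$ is independent of $s$ in an encryption. So \eqref{eq:box} also holds in the setting of part (iv).

\emph{A polynomial that errs on one side only.} For $|j|\le w$, let
$$
\lambda_j(x)=\prod_{|i|\le w,\ i\ne j}\frac{x-i}{j-i},
\qquad\text{and let}\qquad
\psi(x)=\prod_{|i|\le w}(x-i).
$$
The polynomial $\lambda_j$ has degree $2w$ and takes integer values at $2w+1$ consecutive integers. It is therefore integer-valued on $\Z$. With $z=z(s)$, define the integer
$$
F(s)=\sum_{j\in\mathcal B}f(j)\prod_{u<B}\lambda_{j_u}(z_u)\;-\;\Gamma\sum_{u<B}\psi(z_u)^2 .
$$
Every factor $z_u-i$ is at most $2\ell$ in absolute value. So the first sum is at most $(2w+1)^B(2\ell)^{2wB}\le\Gamma$ in absolute value, and $\sum_u\psi(z_u)^2\le B(2\ell)^{4w+2}\le\Gamma$. Hence $|F|\le2\Gamma^2$.

If $z\in\mathcal B$, then $F(s)=\Dec_s(c)$. If $z\notin\mathcal B$, then some $\psi(z_u)^2$ is at least 1, and so $F(s)\le0$. Thus
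$$
\beta(c,s):=\Dec_s(c)-F(s)
$$
is always non-negative, and \eqref{eq:box} proves (iv).

\emph{Separating the ciphertext from the key.} The function $F$ is a polynomial of degree at most $d$ in the $z_u$, and each $z_u$ is a sum of functions of single coordinates of $s$. So $F$ is a sum of functions that each depend on at most $d$ coordinates.

For $S\subseteq[\ell]$, let $s_S$ be the restriction of $s$ to $S$, and let $s^S$ be the vector that agrees with $s$ on $S$ and is zero elsewhere. Set
$$
F_S(s_S)=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}F(s^{S'}).
$$
By M\"obius inversion, $F(s)=\sum_SF_S(s_S)$. If $|S|>d$, then each summand of $F$ ignores some coordinate in $S$, so the alternating sum cancels and $F_S=0$. For $|S|\le d$, the values of $F_S$ are integers of absolute value at most $2^{d+1}\Gamma^2$. Let $2^\kappa$ be the least power of 2 that exceeds this bound, so that $0<2^\kappa+F_S<2^{\kappa+1}$.

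Let $\mathcal S$ be the family of subsets of $[\ell]$ of size at most $d$, and define
\begin{align*}
\Omega&=\{(S,\pi,u):S\in\mathcal S,\ \pi\in\Z_q^S,\ 0\le u\le\kappa\},
&\Lambda&=2^\kappa|\mathcal S|,\\
C(c)&=\{(S,\pi,u)\in\Omega:\bit_u(2^\kappa+F_S(\pi))=1\},
&v_{(S,\pi,u)}(s)&=2^u\,\mathbb{I}(s_S=\pi).
\end{align*}
Of these four objects, only $C(c)$ depends on $c$. We have $\sum_\omega v_\omega(s)=(2^{\kappa+1}-1)|\mathcal S|\le2\Lambda$, which is (ii). Also
$$
\sum_{\omega\in C(c)}v_\omega(s)=\sum_{S\in\mathcal S}\big(2^\kappa+F_S(s_S)\big)
=\Lambda+\Dec_s(c)-\beta(c,s).
$$
The left side is non-negative, so $\beta(c,s)\le\Lambda+1$. This proves (iii).

Finally, $\kappa=O(d\log\ell)$, $|\mathcal S|\le(\ell+1)^d$ and $|\Omega|\le(\kappa+1)(\ell q+1)^d$. Each value $F_S(\pi)$ needs at most $2^d$ evaluations of $F$, and each evaluation takes time $(2w+1)^B\ell^{O(1)}$. Since $q\le\ell^{O(1)}$ and $d=O(w\log\ell)$, part (i) follows. \qed

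\paragraph{Proof of Lemma~\ref{lem:KL}}

Given the setup, the rounds are independent under both laws, so the divergence is a sum over rounds. In each round we use the inequality $\KL(f\|f')\le\sum_j(f_j-f_j')^2/f_j'$.

Consider one phase of stage $r$. It has at most $G$ cells of the form $U_{r,i}$. The remaining cell contains the reserve, so it has probability at least $\frac12$ under $p$. By \eqref{eq:cell}, \eqref{eq:m} and \eqref{eq:scales}, the $n$ rounds of the phase contribute at most
$$
\sum_i\frac{\Delta_{r,i}^2}{m_r(y_{r,i})}+\frac2n\Big(\sum_i\Delta_{r,i}\Big)^2
\le\frac{8R^2G}{K^2}+\frac{8R^2G^2\sigma_r^2}{K^2n}
\le\frac{10R^2G}{K^2}.
$$
There are $RM$ phases, and $GM\le N$. \qed

\paragraph{Proof of Corollary~\ref{cor:fpras}}

By \eqref{eq:minimax}, the rule \eqref{eq:rule} has regret at most $(\frac12+o(1))NL$. We first show that the same rule with $\Phi_\theta$ in place of $\Phi$ has regret at most $(\theta+o(1))NL$ against every sparse $p$.

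Write $(x)_a=x(x+1)\cdots(x+a-1)$ and $N'=\lceil\theta N\rceil$. For counts $a_j$ with sum $T$, the Dirichlet moments are
$$
\E\prod_jW_j^{a_j}=\frac{\prod_j(\theta)_{a_j}}{(\theta N)_T}.
$$
We have $(\theta)_a\ge\theta\,a!/T$ for $1\le a\le T$, and $(\theta N)_T\le T!\binom{T+N'-1}{T}$. Since a multinomial probability is at most 1, we also have $\prod_ja_j!/T!\ge\prod_jp_j^{a_j}$. Hence
$$
\E\prod_jW_j^{a_j}\ge\Big(\frac\theta T\Big)^k\binom{T+N'-1}{T}^{-1}\prod_jp_j^{a_j}
$$
whenever the counts vanish outside the support of $p$. For other counts the right side is zero, so the inequality holds for them too. The wealth of the rule is $\Phi_\theta(x_1,\dots,x_T)$. Expanding it as in \eqref{eq:Phi} bounds the regret by
$$
k\log(T/\theta)+\log\binom{T+N'-1}{T}=(\theta+o(1))NL .
$$

Now suppose that $\Phi$ or $\Phi_\theta$ has an approximation scheme, and take $T=N^2$. In every round, estimate the $N$ numerators of \eqref{eq:rule} to within a factor $1\pm1/T$. Taking medians of repeated runs, make the total failure probability at most $1/(T\log(NT))$. Normalize the estimates, using the uniform vector if they are not all positive, and apply \eqref{eq:smooth}.

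If no estimate fails, every coordinate of the result is at least $(1-1/T)^2/(1+1/T)$ times its exact value. This adds $O(1)$ to the regret. If some estimate fails, the regret is still at most $T\log(NT)$. So we have an efficient predictor whose expected regret against every sparse $p$ is at most $(\frac12+o(1))NL$ or $(\theta+o(1))NL$, respectively. This contradicts Theorem~\ref{thm:main}(a). \qed

\end{document}
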